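\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill~$\blacksquare$\medskip}

\begin{document}

\title{One switching function for all small switching costs: exact optimality of hysteresis control near a singular surface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonlinear systems of any dimension driven by an on/off actuator, with a cost $\alpha$ per on/off cycle, when the optimal motion for $\alpha=0$ slides on a hypersurface. We assume that the data are smooth near this surface, that the sliding motion does not saturate the actuator, and that the loss grows quadratically off the surface. We construct one $C^k$ function $s$ of the state, independent of $\alpha$, such that the rule ``start at $s=-\alpha^{1/3}$, stop at $s=\alpha^{1/3}$'' is exactly optimal, from all states near the surface and for all small $\alpha$. For a discounted cost this rule is the only optimal strategy, provided that the discount rate exceeds a multiple, depending on $k$, of the expansion rate of the sliding motion. Without discount it is optimal in the long run if the sliding motion contracts. In finite time it is optimal between its end points whatever the sliding motion, which covers a vehicle cruising on a non-steep track with varying slope and wind. An example shows that the result can fail on a closed circuit without discount.
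\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In low-consumption races, drivers operate an on/off motor with nothing more than a speedometer: they start it at a lower speed and stop it at an upper one. Thermostats and hysteretic power converters follow the same rule. Chambrion and Millerioux \cite{CM}, who automated it on the prototype Vir'Volt~2, showed under physical assumptions that it is optimal in the long run when the speed is the only state variable and the slope and wind are constant. On a real track they freeze the dynamics every few seconds and recompute the two speeds, without claiming optimality. We ask whether the optimality of the rule survives beyond scalar systems with constant coefficients.

Optimal switching for differential equations has a general theory. The value functions solve a system of quasi-variational inequalities in the viscosity sense, and they tend to the value of the relaxed problem as the switching cost vanishes \cite{CDE}; see \cite{CGPT} for rates of convergence. This theory does not describe the switching sets. Exact descriptions are mostly confined to a scalar state, as in \cite{CM} or, for diffusions, in \cite{BE,XY}. For trains, Cheng and Howlett found the two critical speeds on a level track \cite{CH} and necessary conditions on a varying gradient \cite{HC}. Cube-root laws for the width of the oscillation are known in economics \cite{Dixit} and for sawtooth microstructures \cite{Muller}, where they hold asymptotically with variable coefficients \cite{AM}. In sliding mode control, hysteresis is a standard way of approximating the ideal motion \cite{Utkin}.

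An exact result in several dimensions meets two obstacles.

First, the switching sets are free boundaries of a first order system, whose solutions are in general not differentiable. Strategies with different numbers of switches compete, and that number blows up as the switching cost $\alpha$ tends to zero.

Second, the starting and stopping boundaries are distinct objects, which collapse in the limit onto the surface where the relaxed motion slides. Even if each of them is smooth, nothing obvious makes the two families fit together.

Our main result is that, for smooth data and a nondegenerate, unsaturated sliding surface, the optimal boundaries are the level sets $\{s=\pm\alpha^{1/3}\}$ of a single function $s$, regular across that surface. Once the speedometer displays $s$, the drivers' rule is exactly optimal for all small $\alpha$ at once, on a neighbourhood of the surface that does not depend on $\alpha$. We prove this in any dimension, in three settings:
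\begin{itemize}
\item for a discounted cost, when the discount rate dominates the expansion rate of the sliding motion; the environment may vary forever, and the rule is the only optimal strategy;
\item for the long-run average cost, when the sliding motion contracts;
\item in finite time, for any sliding motion, optimality being understood between the end points of the trajectory.
\end{itemize}
To our knowledge, no exact synthesis of this kind was known for general nonlinear systems.

The proof rests on a reversal symmetry. When the extremal equations are continued to negative values of $\alpha^{1/3}$, the starting surface becomes the stopping surface. The two maps that lead from one switch to the next resemble the involutions attached to a pair of glancing hypersurfaces \cite{Melrose}, an analogy that guided the construction. The other tools are classical: Kelley's transformation \cite{Kelley}, averaging, and the graph transform \cite{HPS}, here for maps close to the identity as in \cite{FS,NS}.

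Section~\ref{SEC_inf} contains the main theorem, its proof and an expansion of the thresholds. Section~\ref{SEC_av} applies it to dissipative plants and gives a counterexample on a circuit. Section~\ref{SEC_fin} treats time-dependent systems in finite time and returns to the vehicle.

\section{Dynamics with infinite time horizon}\label{SEC_inf}

\subsection{Statement of the optimal control problem}

The state $x=(\xi,y)\in\R^d\times\R$ obeys
\begin{equation}\label{EQ_dyn}
\dot\xi=F(\xi,y),\qquad \dot y=u-\theta(\xi,y),\qquad u\in\{0,1\}.
\end{equation}
Time may be one of the components of $\xi$. We write $f_u$ for the vector field in \eqref{EQ_dyn} and $f_uV$ for the derivative of a function $V$ along it. The space $C^k_b$ consists of the $C^k$ functions that are bounded together with their derivatives up to order $k$.

A \emph{trajectory} is a right-continuous control $u$, with finitely many jumps on bounded intervals, together with an absolutely continuous solution of \eqref{EQ_dyn} that stays in a given set $X$. The initial mode $u(0^-)$ is prescribed, and a jump at time $0$ is allowed. Given a discount rate $\delta\ge0$, a trajectory with jump times $t_i$ costs
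\begin{equation}\label{EQ_cost}
J_T=\int_0^Te^{-\delta t}\ell(x(t))\,\mathrm dt+\frac\alpha2\sum_{0\le t_i\le T}e^{-\delta t_i}.
\end{equation}
For $\delta=0$, the sum amounts to a charge $\alpha$ per start, as in \cite{CM}, up to a term fixed by the first and last modes.

\begin{problem}\label{PB}
Given the initial state and mode, minimize $J_\infty$ if $\delta>0$, and $\limsup_{T\to\infty}J_T/T$ if $\delta=0$.
\end{problem}

The \emph{relay} $\mathcal R(s,\alpha)$ sets $u=1$ when $s(x)\le-\alpha^{1/3}$, sets $u=0$ when $s(x)\ge\alpha^{1/3}$, and keeps the current mode otherwise.

\subsection{Preliminaries}\label{SEC_red}

Kelley's transformation brings a general plant $\dot x=f_u(x)$ with running costs $L_u$ to this form. Near a point where $f_1\ne f_0$, choose coordinates $(\xi,\eta)$ with $f_1-f_0=\partial_\eta$, so that $\dot\xi=F(\xi,\eta)$. Replacing $L_u$ by $L_u+f_u\Lambda-\delta\Lambda$ adds only the boundary term $[e^{-\delta t}\Lambda]$ to the cost. The choice
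$$
\Lambda_1=-\int_0^\eta(L_1-L_0)\,\mathrm d\eta
$$
gives a running cost $\hat L$ that does not depend on $u$. Now regard $\eta$ as the control, and suppose that the Hamilton--Jacobi equation
\begin{equation}\label{EQ_HJ}
\min_\eta\,\{\hat L(\xi,\eta)+\mathrm dS(\xi)\cdot F(\xi,\eta)\}=\delta S(\xi)+\rho_0
\end{equation}
has, for some constant $\rho_0$, a smooth solution $S$ with a smooth minimizer $\bar\eta(\xi)$. Then $y=\eta-\bar\eta(\xi)$ and $\ell=\hat L+\mathrm dS\cdot F-\delta S-\rho_0$ give \eqref{EQ_dyn} and \eqref{EQ_cost}. The set $\{y=0\}$ is the singular surface of the relaxed problem, in which $u\in[0,1]$, and $\ell\geq0$ is the loss caused by leaving it.

\subsection{Assumptions}

Put $\bar F=F(\cdot,0)$ and $\bar\theta=\theta(\cdot,0)$. The flow $\varphi_t$ of $\bar F$ is the \emph{sliding motion}, and $\bar\theta$ is its duty cycle.

\begin{assumption}\label{ASS}
There are a set $B\subset\R^d$ and constants $\beta_0,c,C>0$ and $\lambda\in\R$ with the following properties.
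\begin{enumerate}
\item\label{A1} We have $B\times[-\beta_0,\beta_0]\subset X\subset B\times\R$. On a uniform neighbourhood of $B\times\{0\}$, the functions $F,\theta,\ell$ belong to $C^k_b$ for all $k$.
\item\label{A2} On $X$ and on this neighbourhood, $\ell$ is Borel, $\ell(\xi,0)=0$ and $\ell\ge c\min(y^2,1)$.
\item\label{A3} The actuator is not saturated: $c\le\bar\theta\le1-c$ on $B$.
\item\label{A4} The set $B$ is the product of a Euclidean space and a closed ball, either of which may be a point. The inward normal component of $\bar F$ on $\partial B$ is at least $c$, and $\|D\varphi_t\|\le Ce^{\lambda t}$ on $B$ for $t\ge0$.
\end{enumerate}
\end{assumption}

The local part of Assumption \ref{ASS}.\ref{A2} is the strengthened Kelley condition. Away from the surface the dynamics need not even be continuous. We shall use the following functions of $\xi$:
\begin{equation}\label{EQ_not}
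\kappa=\tfrac12\ell_{yy}(\cdot,0),\qquad m=\bar\theta(1-\bar\theta),\qquad b_0=\Big(\frac{3m}{4\kappa}\Big)^{1/3},\qquad \gamma=\kappa b_0^2,
\end{equation}
and, when $\lambda<\delta$, the covector field
\begin{equation}\label{EQ_omega}
\omega=\int_0^\infty e^{-\delta t}\,\mathrm d(\gamma\circ\varphi_t)\,\mathrm dt .
\end{equation}

\subsection{Main result}

\begin{thm}\label{THM_main}
For every $k\ge2$ there is an integer $r=r(k)\geq1$ with the following property. Let Assumption \ref{ASS} hold, and let $\delta\ge0$ satisfy
\begin{equation}\label{EQ_gap}
r\lambda<\delta .
\end{equation}
Then there are $\beta,\alpha_0>0$ and a function $s\in C^k_b(B\times[-\beta,\beta])$, with $s(\xi,0)=0$ and $\inf\partial_ys>0$, such that for every $\alpha\in(0,\alpha_0)$, every trajectory of $\mathcal R(s,\alpha)$ issued from $B\times[-\beta,\beta]$ stays in this set for all $t\ge0$, and:
\begin{enumerate}
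\item each of its finite arcs is the only minimizer of \eqref{EQ_cost} among the trajectories with the same duration and the same initial and final states and modes;
\item if $\delta>0$, it is the only solution of Problem \ref{PB};
\item if $\delta=0$, it is a solution of Problem \ref{PB}.
\end{enumerate}
\end{thm}

\begin{remark}
A bound $Ce^{\lambda t}$ always holds for some $\lambda$, so any sliding motion is allowed if $\delta$ is large enough. If $\lambda=0$, then every $\delta>0$ and every $k$ are allowed. This is the case for a scalar plant in a time-dependent environment, where $\xi=t$, and more generally when $\xi=(t,z)$ and the sliding motion contracts $z$ uniformly. The environment need not be periodic or settle down. For $\delta=0$, condition \eqref{EQ_gap} says that $\lambda<0$. Proposition \ref{PRO_circuit} shows that the theorem is false for $\delta=\lambda=0$.
\end{remark}

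\subsection{Proof}

We set $\eps=\alpha^{1/3}$. The plan is to construct a family of broken extremals that is regular across $\eps=0$, to read $s$ from their switching points, and to verify optimality by dynamic programming. Assumption \ref{ASS} persists near $\{y=0\}$ when the ball in $B$ is slightly enlarged. We start from such a larger set and shrink it finitely many times without changing notation, so that the short arcs used below stay in the domain of the construction.

\subsubsection{Invariant graphs of maps close to the identity}

Consider maps $\Phi_\eps(z)=z+\eps G(z,\eps)$, where $z=(\xi,w)\in\R^d\times\R^l$ and $G=(G^\xi,G^w)$. Assume that $G(\xi,0,0)=(a(\xi),0)$, with $a$ pointing uniformly into $B$. Let $g_t$ be the flow of $a$, let $A=\partial_wG^w(\cdot,0,0)$, and define $R_t(\xi)$ by $\dot R_t=A(g_t\xi)R_t$ and $R_0=\mathrm{Id}$.

\begin{lemma}\label{LEM_graph}
For every $k\ge1$ there is an integer $r'$ with the following property. Suppose that $G$ is $C_b^{r'}$ on a uniform neighbourhood of $B\times\{0\}\times\{0\}$ and that, for some $\sigma>0$,
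\begin{equation}\label{EQ_rate}
\sup_B\ \|R_\sigma^{-1}\|\,(2+\|Dg_\sigma\|)^{r'}\le\tfrac14 .
\end{equation}
\begin{enumerate}
\item There are $c,\eps_0>0$ and $\psi\in C_b^k(B\times[0,\eps_0])$, with $\psi(\cdot,0)=0$, such that for $0<\eps\le\eps_0$ the graph of $\psi(\cdot,\eps)$ is the set of points whose forward $\Phi_\eps$-orbit stays in $B\times\{|w|\le c\}$.
\item Let $\tilde\psi\in C^k_b(B\times[-\eps_0,0])$ vanish at $\eps=0$, and let $\Phi_\eps^{-1}$ map the graph of $\tilde\psi(\cdot,\eps)$ into itself. Then $\psi$ and $\tilde\psi$ together form a $C_b^{k-1}$ function.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} \emph{Taylor coefficients.} Invariance of a graph is expressed by
\begin{equation}\label{EQ_inv}
\int_0^1D_\xi\psi(\xi+t\eps G^\xi,\eps)\,G^\xi\,\mathrm dt=G^w,
\end{equation}
where $G$ is evaluated at $(\xi,\psi(\xi,\eps),\eps)$. If $\psi\sim\sum_{j\ge1}\eps^j\psi_j$, the coefficient of $\eps^j$ in \eqref{EQ_inv} reads
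\begin{equation}\label{EQ_transport}
D\psi_j\,a-A\psi_j=h_j,
\end{equation}
where $h_j$ is a polynomial in derivatives of order at most $j$ of $G$ and of $\psi_1,\dots,\psi_{j-1}$. By \eqref{EQ_rate}, the operator $\mathcal L\psi=R_\sigma^{-1}\,\psi\circ g_\sigma$ satisfies
$$
\|D^i\mathcal L\psi\|_\infty\le\tfrac14\|D^i\psi\|_\infty+C\|\psi\|_{C^{i-1}}\qquad(i<r'),
$$
the last term being absent for $i=0$. It is therefore a contraction of $C^i_b$ for an equivalent norm. Hence \eqref{EQ_transport} has exactly one bounded solution,
$$
\psi_j=-\int_0^\infty R_t^{-1}\,h_j\circ g_t\,\mathrm dt=-\sum_{n\ge0}\mathcal L^n\int_0^\sigma R_t^{-1}\,h_j\circ g_t\,\mathrm dt,
$$
and it belongs to $C^i_b$ whenever $h_j$ does and $i<r'$.

The function $\tilde\psi$ also satisfies \eqref{EQ_inv} near each interior point of $B$ for small $|\eps|$, because the map induced on $B$ by $\Phi_\eps^{-1}$ is close to the identity. For a $C^k$ solution, \eqref{EQ_inv} can be differentiated $k-1$ times. Uniqueness in \eqref{EQ_transport} thus shows that the second statement follows from the first.

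\emph{Exact solution.} If $r'$ is large in terms of $k$, then $\psi_1,\dots,\psi_k$ belong to $C_b^{2k+4}$. Replace $w$ by $w-\sum_{j\le k}\eps^j\psi_j$. This does not change $G(\cdot,0)$. The new $G$ is $C_b^{k+2}$, and $G^w(\xi,0,\eps)$ is $\eps^{k+1}$ times a $C_b^{k+1}$ function.

Write $\eps=\varsigma/n$, where $n$ is a large integer and $\varsigma$ lies in a small fixed open interval around $\sigma$. All small $\eps>0$ are obtained in this way. The usual Gronwall estimates for Euler's method show that $\Phi^n_{\varsigma/n}$ is bounded in $C^{k+2}$ as a function of $(\xi,w,\varsigma)$ for small $w$, and that it converges in $C^1$ to the time-$\varsigma$ flow of $G(\cdot,0)$. They also give
$$
\Phi_{\varsigma/n}^n(\xi,w)=\big(g(\xi,w,\varsigma),\ e(\xi,\varsigma)+R(\xi,w,\varsigma)w\big),\qquad \|e\|_{C^{k+1}}=O(n^{-k-1}),
$$
with $g$ taking its values in $B$. The graphs invariant under this map are the fixed points of
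$$
(\mathcal T\psi)(\xi,\varsigma)=R(\xi,\psi,\varsigma)^{-1}\big[\psi(g(\xi,\psi,\varsigma),\varsigma)-e(\xi,\varsigma)\big].
$$
Give $\varsigma$ a large weight in the norm of $(\xi,\varsigma)$. If $\psi$ is small in $C^{k+1}$, the derivative of $(\xi,\varsigma)\mapsto(g(\xi,\psi,\varsigma),\varsigma)$ then has norm at most $2+\|Dg_\sigma(\xi)\|$. The chain rule and \eqref{EQ_rate} give
$$
\|D^i\mathcal T\psi\|_\infty\le\tfrac12\|D^i\psi\|_\infty+C\|\psi\|_{C^{i-1}}+C\|e\|_{C^i}\qquad(i\le k+1),
$$
since every other occurrence of $D^i\psi$ carries a small factor $\psi$, $D\psi$ or $e$. For the same reason $\mathcal T$ contracts the uniform distance between such functions. The iterates of $\mathcal T$ starting from $0$ are thus $O(n^{-k-1})$ in $C^{k+1}$, and they converge in $C^k$ to a fixed point $\psi$.

As long as $|w|\le2c$, with $c$ small and fixed, $\Phi_\eps^n$ at least doubles $|w-\psi(\xi)|$, because $\|R_\sigma^{-1}\|\le1/4$ and $D\psi$ is small. Orbits issued from the graph satisfy $w=o(1)$ at all steps. This proves the stated characterization. In particular the graph is $\Phi_\eps$-invariant and independent of the choice of $n$. Finally $\partial_\eps=n\partial_\varsigma$, so all derivatives of $\psi$ in $(\xi,\eps)$ of order at most $k$ are $O(\eps)$, and $\psi$ extends to $\eps=0$ in class $C^k_b$. It remains to add back $\sum_{j\le k}\eps^j\psi_j$. \fin

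\subsubsection{The return map of the extremals}

Let $\pi=(q,p)$ be the covector dual to $(\xi,y)$, and let
$$
H_u=\ell+q\cdot F+p(u-\theta).
$$
An \emph{extremal} of mode $u$ solves $\dot x=f_u$ and $\dot\pi=\delta\pi-\partial_xH_u$. Along it, $\dot H_u=\delta(H_u-\ell)$. We join extremals continuously, starting the motor where $p=-\delta\alpha/2$ and stopping it where $p=\delta\alpha/2$. Since $H_1-H_0=p$,
\begin{equation}\label{EQ_jump}
\text{the Hamiltonian drops by $\delta\alpha/2$ at each switch.}
\end{equation}

Put $t=\eps\tau$, $y=\eps Y$, $q=\eps^2Q$, $p=\eps^2P$ and $E=\eps^{-2}H_u$. The function $\tilde\ell=\eps^{-2}\ell(\xi,\eps Y)=\kappa Y^2+O(\eps)$ is smooth, and the equations become
\begin{equation}\label{EQ_scaled}
\begin{aligned}
\xi'&=\eps F, & Q'&=\eps(\delta Q-\tilde\ell_\xi-QF_\xi+P\theta_\xi),\\
Y'&=u-\theta,\qquad & P'&=-\tilde\ell_Y+\eps(\delta P-Q\cdot F_y+P\theta_y),
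\end{aligned}
\end{equation}
with $F$, $\theta$ and their derivatives evaluated at $(\xi,\eps Y)$. They make sense for both signs of $\eps$, and they are invariant under
\begin{equation}\label{EQ_sym}
(\tau,Y,\eps)\longmapsto(-\tau,-Y,-\eps).
\end{equation}

Let $z=(\xi,Q,b)$, with $Q$ bounded and $b$ in a compact subset of $(0,\infty)$. To define $\Psi_{1,\eps}(z)$, start from $(Y,P)=(-b,-\eps\delta/2)$, follow mode $1$ until $P=\eps\delta/2$ with $Y$ close to $b$, and record $(\xi,Q,|Y|)$. Define $\Psi_{0,\eps}$ likewise, with mode $0$ and the opposite signs of $Y$ and $P$. For $\eps=0$ these arcs are
\begin{equation}\label{EQ_parabola}
P=\kappa\,\frac{b^2-Y^2}{u-\bar\theta},
\end{equation}
and they meet $\{P=0\}$ transversally. So the maps $\Psi_{u,\eps}$ are well defined for small $|\eps|$, they have bounded derivatives of all orders in $(z,\eps)$, and $\Psi_{u,0}=\mathrm{Id}$. The symmetry \eqref{EQ_sym} gives
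\begin{equation}\label{EQ_rev}
\Psi_{u,-\eps}=\Psi_{u,\eps}^{-1}.
\end{equation}
The map from one start to the next is $\Phi_\eps=\Psi_{0,\eps}\circ\Psi_{1,\eps}=\mathrm{Id}+\eps G(\cdot,\eps)$.

\begin{lemma}\label{LEM_av}
In the coordinates $(\xi,Q,I)$, where $I=(b/b_0(\xi))^3$, the vector field $G(\cdot,0)$ is $2b/m$ times the vector field
\begin{equation}\label{EQ_av}
\dot\xi=\bar F,\qquad \dot Q=\delta Q-Q\,D\bar F-I^{2/3}\,\mathrm d\gamma,\qquad \dot I=\delta(I-1).
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} For $\eps=0$ a cycle lasts $2b/m$. By \eqref{EQ_parabola}, the means of $Y^2$ and $P$ over it are $b^2/3$ and $\frac23\kappa b^2(2\bar\theta-1)/m$. The mean of $\tilde\ell_\xi-P\theta_\xi$ is therefore
$$
\kappa b^2\Big(\frac{\mathrm d\kappa}{3\kappa}+\frac{2\,\mathrm dm}{3m}\Big)=I^{2/3}\,\mathrm d\gamma ,
$$
which gives the first two equations. For $\eps=0$ we have $E=\gamma I^{2/3}+Q\cdot\bar F$, so those two equations imply
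$$
\dot E=\tfrac23\gamma I^{-1/3}\dot I+\delta\,Q\cdot\bar F .
$$
On the other hand, $E'=\eps\delta(E-\tilde\ell)$ and \eqref{EQ_jump} give
$$
\dot E=\delta\Big(E-\frac{\kappa b^2}3-\frac m{2b}\Big)=\delta\Big(Q\cdot\bar F+\tfrac23\gamma I^{-1/3}(I-1)\Big).
$$
Comparing the two expressions yields the third equation. \fin

\subsubsection{Construction of the switching function}

\begin{lemma}\label{LEM_family}
If \eqref{EQ_gap} holds with $r=r(k)$ large enough, there are $C_b^k$ functions $Q(\xi,\eps)$ and $b(\xi,\eps)$ on $B\times[-\eps_0,\eps_0]$, equal to $\omega$ and $b_0$ at $\eps=0$, whose graphs $M_\eps$ have the following properties for $0<\eps\le\eps_0$.
\begin{enumerate}
\item $\Psi_{1,\eps}M_\eps\subset M_{-\eps}$ and $\Psi_{0,\eps}M_{-\eps}\subset M_\eps$. Each point of $M_{\pm\eps}$ thus generates an infinite broken extremal.
\item Regard the $j$th switching time $t_j$ and state $x_j$ as functions of the initial point. Then $e^{-\delta t_j}\|Dx_j\|$ decays exponentially in $j$, uniformly in that point.
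\item If $\delta=0$, the Hamiltonian has the same value $\rho=O(\eps^2)$ on all these extremals. One of them is periodic, with two switches per period and $\oint(\ell-\rho)\,\mathrm dt+\alpha=0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} Let $r'$ be given by Lemma \ref{LEM_graph} for $k+1$, and put $r=r'+2$ and $\lambda_+=\max(\lambda,0)$. By the variational equations, $\|D^i\varphi_t\|$ is bounded by a polynomial in $t$ times $e^{\max(\lambda,i\lambda)t}$. So $\omega\in C_b^{r'+1}$. By \eqref{EQ_omega} and \eqref{EQ_av}, the graph $M_0=\{Q=\omega,\ I=1\}$ is invariant under $G(\cdot,0)$. The flow on it is $g_\sigma(\xi)=\varphi_t(\xi)$, where $t=t(\sigma,\xi)$ is defined by
$$
\sigma=\int_0^t\frac{m}{2b_0}(\varphi_{t'}\xi)\,\mathrm dt' .
$$
Hence $t$ is comparable to $\sigma$, and $\|Dg_\sigma\|\le C(1+t)e^{\lambda_+t}$.

\emph{Case $\delta>0$.} Take $w=(w_1,w_2)=(Q-\omega,I-1)$. In the time $t$, the linearized equations for $w$ are
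$$
\dot w_1=\delta w_1-w_1D\bar F-\tfrac23w_2\,\mathrm d\gamma,\qquad \dot w_2=\delta w_2 .
$$
They give $\|R_\sigma^{-1}\|\le C(1+t)e^{(\lambda_+-\delta)t}$, so \eqref{EQ_rate} holds for large $\sigma$.

\emph{Case $\delta=0$.} Now $\varphi_t$ is a contraction of $B$ for large $t$. As $\bar F$ is bounded, $B$ is a ball, and it is attracted to an exponentially stable equilibrium $\xi^*$. The direction $I$ is neutral, and we remove it by fixing the Hamiltonian.

Let $E_\eps(z)$ be the value of $E$ at the start with coordinates $z$. The value of $E$ at the stop with coordinates $z$ is $E_{-\eps}(z)$. The function $E_\eps$ is preserved by $\Phi_\eps$, and $\partial_bE_\eps=2\kappa b+O(\eps)>0$. Let $\mathcal A_\eps(z)$ be the integral of $E-\tilde\ell$ with respect to $\tau$ over the cycle issued from $z$, so that $\mathcal A_0=I+(2b/m)\,Q\cdot\bar F$. For $\eps=0$ the system
$$
G^\xi(z,\eps)=0,\qquad \mathcal A_\eps(z)=1,\qquad G^Q(z,\eps)=0
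$$
determines in turn $\xi=\xi^*$, $I=1$ and $Q=\omega(\xi^*)$. Its Jacobian is block triangular and invertible, so it has a locally unique smooth solution $z_\eps$. The points $z_\eps$ and $\Phi_\eps(z_\eps)$ share the values of $\xi$, $Q$ and $E_\eps$, hence they coincide. The symmetry \eqref{EQ_sym} turns this periodic extremal into a periodic extremal for $-\eps$ with the same values of $E$ and $\mathcal A$. By uniqueness, $z_{-\eps}=\Psi_{1,\eps}(z_\eps)$.

It follows that $\Psi_{1,\eps}$ sends the level set $N_\eps=\{E_\eps=E_\eps(z_\eps)\}$ to $N_{-\eps}$. We put $\rho=\eps^2E_\eps(z_\eps)$; then $\mathcal A_\eps(z_\eps)=1$ means that $\oint(\ell-\rho)\,\mathrm dt+\alpha=0$. Since $\gamma+\omega\cdot\bar F=\gamma(\xi^*)$, we have $M_0\subset N_0$. We restrict $\Phi_\eps$ to $N_\eps$, with coordinates $\xi$ and $w=Q-\omega$. The linearized equation is
$$
\dot w=-w\,D\bar F+\gamma^{-1}(w\cdot\bar F)\,\mathrm d\gamma .
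$$
Its last term vanishes at $\xi^*$, which attracts $B$ uniformly. So $\|R_\sigma^{-1}\|$ and $\|Dg_\sigma\|$ both decay exponentially, and \eqref{EQ_rate} holds for large $\sigma$.

\emph{Conclusion in both cases.} Lemma \ref{LEM_graph} provides invariant graphs $M_\eps$ for $\eps\ge0$, forming a $C^{k+1}_b$ family. When $\delta=0$, they contain $z_\eps$ by their characterization. Define $M_{-\eps}=\Psi_{1,\eps}M_\eps$. This is again a $C_b^{k+1}$ family of graphs, and by \eqref{EQ_rev} the graph $M_{-\eps}$ is invariant under
$$
\Psi_{1,\eps}\circ\Phi_\eps\circ\Psi_{1,\eps}^{-1}=\Psi_{1,\eps}\circ\Psi_{0,\eps}=\Phi_{-\eps}^{-1}.
$$
By the second part of Lemma \ref{LEM_graph}, the two families join in class $C^k_b$. This proves statements 1 and 3.

For statement 2, take $\sigma$ so large that $e^{-\delta t(\sigma,\xi)}\|Dg_\sigma(\xi)\|\le1/4$ on $B$. As $\eps\to0$, the map induced on $M_\eps$ by $\lceil\sigma/\eps\rceil$ cycles tends to $g_\sigma$ in $C^1$, and the duration of these cycles tends to $t(\sigma,\xi)$, uniformly. Each such block of cycles thus contributes a factor at most $1/2$. \fin

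We now define $s(\xi,y)$ by
\begin{equation}\label{EQ_s}
y=s\,b(\xi,-s).
\end{equation}
By the implicit function theorem, $s$ is $C_b^k$ on a tube $\{|y|\le\beta_1\}$, and $f_us=(u-\bar\theta)/b_0+O(y)$. For small $\beta_1$, the functions $f_1s$ and $-f_0s$ are therefore bounded below by a positive constant. The starts of the extremals of Lemma \ref{LEM_family} lie on $y=-\eps b(\xi,\eps)$, and their stops lie on $y=\eps b(\xi,-\eps)$. These are the surfaces
$$
\Sigma_-=\{s=-\eps\},\qquad \Sigma_+=\{s=\eps\}.
$$
So the extremals project onto trajectories of $\mathcal R(s,\alpha)$, and they attach to each point of $\Sigma_\pm$ a covector of size $O(\eps^2)$.

\subsubsection{The cost of the relay}

From now on $\rho=0$ if $\delta>0$. Let $V^0(x)$ be the integral of $e^{-\delta t}\ell$ along the arc of constant mode that leads from $x$ to $\{y=0\}$. It is comparable to $|y|^3$ on the tube.

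\begin{lemma}\label{LEM_QVI}
There is $\beta_1>0$ such that, for all small $\eps>0$, there are $C^1$ functions $V_0,V_1$ on $B\times[-\beta_1,\beta_1]$ with the following properties.
\begin{enumerate}
\item The function $\ell-\rho+f_uV_u-\delta V_u$ vanishes where $(2u-1)s\le\eps$, and is positive elsewhere.
\item The function $\alpha/2+V_{1-u}-V_u$ vanishes where $(2u-1)s\ge\eps$, and is positive elsewhere.
\item $V_u\to V^0$ uniformly as $\eps\to0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} From a point $x$ of the tube, follow $f_u$, forward or backward in time, up to $\Sigma_+$ if $u=1$ and up to $\Sigma_-$ if $u=0$. Switch there and follow the relay forever. Let $U_u(x)$ be the cost \eqref{EQ_cost} of this path, with $\ell-\rho$ in place of $\ell$ and an oriented integral on the first arc. If $\delta=0$, we take the limit along the successive starts, which exists by statements 2 and 3 of Lemma \ref{LEM_family}. Extend the extremal along the first arc, and call $\pi_u(x)=(q_u,p_u)$ its covector at $x$.

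We claim that $\mathrm dU_u=\pi_u$. If $\chi$ solves the variational equation of $f_u$ along an extremal, then $\frac{\mathrm d}{\mathrm dt}(e^{-\delta t}\pi\cdot\chi)=-e^{-\delta t}\,\mathrm d\ell\cdot\chi$. For an arc with variable ends, this gives
$$
\mathrm d\int_{t_a}^{t_b}e^{-\delta t}(\ell-\rho)\,\mathrm dt=\Big[e^{-\delta t}\big((H_u-\rho)\,\mathrm dt-\pi\cdot\mathrm dx\big)\Big]_a^b .
$$
At a switch, by \eqref{EQ_jump}, the two boundary terms cancel with the differential of $\frac\alpha2e^{-\delta t}$. The differential of the cost up to and including the $j$th switch is therefore
$$
\pi_u(x)+e^{-\delta t_j}\big((H-\rho)\,Dt_j-\pi\,Dx_j\big),
$$
where $H$ and $\pi$ are taken just after that switch. The last term tends to zero uniformly, by Lemma \ref{LEM_family}. Indeed $H=\rho$ if $\delta=0$, while if $\delta>0$ we use $\|Dt_j\|\le C+C\sum_{i<j}\|Dx_i\|$ and the positive lower bound on $t_{i+1}-t_i$. This proves the claim.

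By construction $\ell-\rho+f_uU_u=\delta U_u$, and $\Delta=U_1-U_0$ equals $\pm\alpha/2$ on $\Sigma_\pm$. Statement 1 of Lemma \ref{LEM_family} gives $\pi_0=\pi_1$ on $\Sigma_\pm$, with $p_0=p_1=\pm\delta\alpha/2$. Hence the functions
$$
V_u=\begin{cases}U_u&\text{where }(2u-1)s\le\eps,\\ U_{1-u}+\alpha/2&\text{elsewhere}\end{cases}
$$
are $C^1$.

We turn to the inequalities. Along any extremal,
$$
\ddot p=-2\kappa(u-\bar\theta)+O(|y|+|\pi|).
$$
Since $\pi_u=O(\beta_1^2+\eps^2)$, we can fix $\beta_1$, independently of $\eps$, so that $p_0$ is strictly convex in time along the orbits of $f_0$ and $p_1$ is strictly concave along those of $f_1$. Their values on $\Sigma_\pm$ then imply
$$
\begin{array}{ll}
p_0<\delta\alpha/2\ \text{ for }|s|<\eps,\qquad & p_0>\delta\alpha/2\ \text{ for }s>\eps,\\[2pt]
p_1>-\delta\alpha/2\ \text{ for }|s|<\eps,\qquad & p_1<-\delta\alpha/2\ \text{ for }s<-\eps.
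\end{array}
$$
Recall that $f_1-f_0=\partial_y$. The function in statement 1 equals $p_0-\delta\alpha/2$ for $u=1$ and $s>\eps$, and it equals $-p_1-\delta\alpha/2$ for $u=0$ and $s<-\eps$. This proves statement 1. For $|s|<\eps$,
$$
(f_1-\delta)\Big(\Delta-\frac\alpha2\Big)=\frac{\delta\alpha}2-p_0>0,\qquad (f_0-\delta)\Big(\Delta+\frac\alpha2\Big)=-\frac{\delta\alpha}2-p_1<0 .
$$
Integrating the first inequality up to $\Sigma_+$ and the second up to $\Sigma_-$ gives $|\Delta|<\alpha/2$ for $|s|<\eps$. This proves statement 2.

Finally, $U_u=O(\eps^2)$ on $\Sigma_\pm$. If $\delta>0$, this follows from $\delta U_u=H_u$. If $\delta=0$, it follows from $\mathrm dU_u=O(\eps^2)$ on these bounded surfaces and from $U_u=O(\eps^3)$ on the periodic trajectory. Statement 3 results by integration along the first arc. \fin

\subsubsection{Completion of the proof of Theorem \ref{THM_main}}\label{SEC_end}

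Competitors may leave the tube, so we truncate $V_u$. Fix a small $\zeta>0$ with $V^0>2\zeta$ on $\{|y|=\beta_1\}$. Put $W_u=\min(V_u,\zeta)$ on the tube and $W_u=\zeta$ on the rest of $X$. For small $\eps$, the functions $W_u$ are bounded and locally Lipschitz, and $|W_1-W_0|\le\alpha/2$. Where $W_u=\zeta$ we have $|y|\ge c'\zeta^{1/3}$, hence $\ell\ge c''\zeta^{2/3}>\rho+\delta\zeta$, provided that $\zeta$ and then $\eps$ are small. Along any trajectory,
\begin{equation}\label{EQ_calib}
J_T-\rho T+e^{-\delta T}W_{u(T)}(x(T))-W_{u(0^-)}(x(0))=\mathcal E_T,
\end{equation}
where the \emph{excess} $\mathcal E_T$ is
$$
\int_0^Te^{-\delta t}\Big(\ell-\rho+\frac{\mathrm d W_u}{\mathrm dt}-\delta W_u\Big)\mathrm dt+\sum_{t_i\le T}e^{-\delta t_i}\Big(\frac\alpha2+W_{u(t_i)}-W_{u(t_i^-)}\Big).
$$
At almost every time with $W_u=\zeta$, the derivative of $W_u$ vanishes and the integrand is positive. At the other times Lemma \ref{LEM_QVI} applies. So all terms of $\mathcal E_T$ are nonnegative.

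If $\mathcal E_T=0$, the trajectory stays in the tube, spends no time in mode $u$ where $(2u-1)s>\eps$, and leaves mode $u$ only where $(2u-1)s\ge\eps$. Since $(2u-1)f_us>0$, it follows the relay on $[0,T)$.

Conversely, choose $\beta$ so small that, on $B\times[-\beta,\beta]$, we have $V^0<\zeta/2$ and $0<\theta<1$, and $F$ points into $B$ along $\partial B$. For small $\eps$ this set is invariant under the relay, and $W_u=V_u$ on it. Relay trajectories issued from it therefore have $\mathcal E_T=0$. The three conclusions follow from \eqref{EQ_calib}: by fixing the end points, by letting $T\to\infty$, and by dividing by $T$, respectively. \fin

\subsection{Practical determination of the two thresholds}

The Taylor coefficients of the thresholds solve the linear equations \eqref{EQ_transport} along the sliding motion. The first two are explicit.

\begin{proposition}\label{PRO_exp}
Under the hypotheses of Theorem \ref{THM_main}, the motor is started at $y=y_-(\xi)$ and stopped at $y=y_+(\xi)$, where
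$$
y_\pm=\pm b_0\,\alpha^{1/3}+b_1\,\alpha^{2/3}+O(\alpha),
$$
$$
b_1=-\frac{\frac16\ell_{yyy}\,b_0^2+\omega\cdot F_y}{2\kappa}-\frac{\mathrm d\bar\theta\cdot\bar F+\delta(1-2\bar\theta)}{4\kappa b_0},
$$
and the derivatives of $\ell$ and $F$ are taken at $y=0$.
\end{proposition}

\noindent\textbf{Proof:} The form of the expansion follows from \eqref{EQ_s}. By \eqref{EQ_parabola},
$$
U_0(\xi,y_+)-U_0(\xi,y_-)=\int_{y_-}^{y_+}p_0\,\mathrm dy=-(1-\bar\theta)\eps^3+O(\eps^4).
$$
This holds in $C^1$, because $\eps^{-2}p_0$ is a $C^2_b$ function of $(\xi,Y,\eps)$ for bounded $Y$. The values $q_\pm=\eps^2\omega+O(\eps^3)$ of $q_0$ at $(\xi,y_\pm)$ therefore satisfy $q_+-q_-=\eps^3\,\mathrm d\bar\theta+O(\eps^4)$. Subtract the equations $\ell+q_0\cdot F-\theta p_0-\rho=\delta U_0$ written at $y_+$ and at $y_-$. The coefficient of $\eps^3$ is
$$
4\kappa b_0b_1+\tfrac13\ell_{yyy}b_0^3+2b_0\,\omega\cdot F_y+\mathrm d\bar\theta\cdot\bar F-\delta\bar\theta=-\delta(1-\bar\theta),
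$$
which gives $b_1$. \fin

The leading term is the one obtained by freezing the coefficients, in the spirit of \cite{CM}. The next term shifts the band without changing its width. The future of the sliding motion enters it only through $\omega$.

\section{Autonomous dynamics with average cost}\label{SEC_av}

In this section $\delta=0$.

\subsection{Plants with an optimal steady regime}

The coordinates \eqref{EQ_dyn} need not be known in advance, nor exist globally. Consider a plant $\dot x=f_u(x)$ in a set $X\subset\R^n$, with Borel running costs $L_u$. We assume that all data are smooth near an interior point $x^*$ of $X$.

\begin{assumption}\label{ASS_diss}
\begin{enumerate}
\item We have $f_0(x^*)\ne f_1(x^*)$, and the relaxed system $\dot x=(1-u)f_0+uf_1$ has an equilibrium $(x^*,\theta^*)$, with $0<\theta^*<1$, at which its linearization is stabilizable.
\item For $u=0,1$ and some $c>0$, $L_u(x^*)=0$ and $L_u\ge c\min(|x-x^*|^2,1)$ on $X$.
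\end{enumerate}
\end{assumption}

The second item is quadratic strict dissipativity. For a vehicle with a drivetrain of any order, it has to be checked after adding to the power a constant, a total derivative and a multiple of the speed. These terms do not affect the comparison of runs with the same duration, distance and end states.

\begin{corollary}\label{COR_diss}
Under Assumption \ref{ASS_diss}, for every $k\ge2$ there are a neighbourhood $\mathcal U$ of $x^*$ and a function $s\in C^k(\mathcal U)$ such that, for all small $\alpha$, the trajectories of $\mathcal R(s,\alpha)$ issued from $\mathcal U$ satisfy conclusions 1 and 3 of Theorem \ref{THM_main}, with running costs $L_u$ and against all trajectories in $X$.
\end{corollary}

\noindent\textbf{Proof:} Apply Section \ref{SEC_red} with $x^*$ as origin. Then $\Lambda_1=O(|x|^3)$ and $F(0)=0$, so $\hat L=(1-\theta^*)L_0+\theta^*L_1+O(|x|^3)$ has a positive definite Hessian. The pair $(F_\xi,F_\eta)$ is stabilizable at the origin, by the Hautus test.

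This is the setting of the nonlinear regulator problem \cite{Lukes}. The minimized Hamiltonian is smooth and has a hyperbolic equilibrium, whose stable subspace is the graph of the stabilizing solution of the Riccati equation. Its stable manifold is Lagrangian, hence it is the graph of $\mathrm dS$ for a smooth local solution $S$ of \eqref{EQ_HJ} with $\rho_0=0$ and $S(0)=0$. The closed loop is exponentially stable. After a linear change of $\xi$, Assumption \ref{ASS} thus holds on a small box with $\lambda<0$, and $\ell=L_u+f_u\Lambda$ with $\Lambda=\Lambda_1+S$.

Take $V_u$ from Lemma \ref{LEM_QVI}. The limit $\Lambda+V^0$ of $\Lambda+V_u$ is the relaxed cost, for $L_u$, of reaching the surface and then sliding to $x^*$. It is therefore positive except at $x^*$. Let $2\zeta$ be its minimum on the boundary of $B\times[-\beta_1,\beta_1]$. Put $W_u=\min(\Lambda+V_u,\zeta)$ in this box and $W_u=\zeta$ outside. The set $\{W_u=\zeta\}$ stays away from $x^*$ as $\alpha\to0$, so $L_u>\rho$ on it. The argument of Section \ref{SEC_end} now applies, with a smaller invariant box as $\mathcal U$. \fin

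\subsection{An obstruction on closed circuits}

On a circuit the number of starts per lap can remain locked while $\alpha$ varies. The same phenomenon is familiar for twist maps \cite{Mather}. It rules out a single switching function.

\begin{proposition}\label{PRO_circuit}
Consider $\dot\xi=1$, $\dot y=u-\frac12$ on $X=\R^2$. There is a smooth loss $\ell$, $1$-periodic in $\xi$, for which Assumption \ref{ASS} holds with $\lambda=0$, but for which no uniformly continuous function $s$ on a tube around $\{y=0\}$ makes $\mathcal R(s,\alpha)$ solve Problem \ref{PB} with $\delta=0$ for all small $\alpha$.
\end{proposition}

\noindent\textbf{Proof:} For the loss $y^2$, with $\xi$ omitted, the system \eqref{EQ_scaled} does not depend on $\eps$. The optimal relay produces triangular waves of amplitude $a=(3\alpha/16)^{1/3}$ and period $8a$. For $j\ge1$, let $y_j$ be the wave with $N_j=8^j$ periods per lap and a peak at $\xi=0$. Let $a_j=1/(8N_j)$ be its amplitude and $\alpha_j$ the corresponding switching cost. The open set
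$$
O_j=\{0<\xi<1/N_j,\ \max(y_j(\xi),a_j/2)<y<2a_j\}
$$
meets none of the waves $y_i$, and it contains a peak of every translate of $y_j$ other than $y_j$. Take $\ell=y^2+\chi$, where $\chi\ge0$ is smooth, periodic, positive exactly on the sets $O_j$ and their integer translates, and flat elsewhere.

Fix a large $j$. Write \eqref{EQ_calib} for the loss $\ell$ and the switching cost $\alpha_j$, using the $W_u$ and $\rho$ of the loss $y^2$, with $\beta_1<1/8$. The excess now includes $\int\chi$. Let $e_n$ be the excess incurred for $\xi\in[n-1,n+2]$, and let $\nu_n$ be the number of starts in $[n,n+1)$. By \eqref{EQ_calib}, $\nu_n\le C(1+e_n)$.

Consider a sequence of such pieces of trajectories, translated to $n=0$, whose excess tends to zero. A subsequence converges to a trajectory with zero excess. No two switches merge in the limit, since they would contribute $\alpha_j$. The limit follows the relay, so on $[-\frac12,2]$ it is a translate of $y_j$, and it is $y_j$ itself because $\int\chi=0$. Thus, if $e_n$ is small, then $\nu_n=N_j$ and there is a stop close to $(n,a_j)$. In all cases $|\nu_n-N_j|\le Ce_n$.

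Now change the switching cost to $\alpha$. The cost of any trajectory up to time $T$ exceeds that of $y_j$ by at least $(1-C|\alpha-\alpha_j|)\,\mathcal E_T-C$. For $\alpha$ close to $\alpha_j$, a solution of Problem \ref{PB} must therefore have $\mathcal E_T=o(T)$. It then has stops whose distance to $(n,a_j)$ tends to zero along a set of integers $n$ of density one. If it follows $\mathcal R(s,\alpha)$, then $s(n,a_j)\to\alpha^{1/3}$ along this set. This cannot hold for two values of $\alpha$. \fin

By Theorem \ref{THM_main}, any positive discount rate removes this obstruction.

\section{Non autonomous problem in finite time}\label{SEC_fin}

\subsection{General dynamics}

Over a bounded time interval, neither discount nor stability is needed.

\begin{thm}\label{THM_fin}
Let $\delta=0$, let the first component of $\xi$ be time, and let Assumptions \ref{ASS}.\ref{A1} to \ref{ASS}.\ref{A3} hold for a compact set $B$. For every $k\ge2$ there are $\beta,\alpha_0>0$ and a function $s$, of class $C^k$ near $B\times[-\beta,\beta]$, with $s(\xi,0)=0$ and $\partial_ys>0$, such that the following holds for $0<\alpha<\alpha_0$. Every arc of $\mathcal R(s,\alpha)$ contained in $B\times[-\beta,\beta]$ is the only minimizer of \eqref{EQ_cost} among the trajectories in $X$ with the same initial and final states and modes.
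\end{thm}

\noindent\textbf{Proof:} Extend $\bar F$ from a neighbourhood of $B$ to a bounded smooth field on $\R^d$ with first component $1$. Label each orbit by its position $z\in\R^{d-1}$ at time $0$. In the coordinates $(t,z)$ we have $\bar F=\partial_t$. The map $(t,z)\mapsto\xi=e^{-t}(1,z)$ is a diffeomorphism onto a half-space, and it transforms $\bar F$ into $-\xi$.

In these coordinates, let $\chi(\xi)$ be a cutoff function equal to $1$ near $B$, with support in the set where the data are smooth. For small $|y|$, replace $F$, $\theta$ and $\ell$ by
$$
-\xi+\chi\,(F-\bar F),\qquad \chi\theta+\tfrac12(1-\chi),\qquad \chi\ell+(1-\chi)y^2 .
$$
Nothing changes over $B$. Add to $X$ a thin tube over a large ball that contains $B$ and is centred at $0$. Assumption \ref{ASS} then holds with $\lambda=-1$, and conclusion 1 of Theorem \ref{THM_main} applies. \fin

\subsection{The vehicle on a track with varying slope and wind}

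Let $x_1$ be the position and $x_2$ the speed, which we restrict to a compact interval $\mathcal V\subset(0,\infty)$. We consider
$$
\dot x_1=x_2,\qquad \dot x_2=f(t,x_1,x_2)+u\,\Gamma(x_2),
$$
with smooth data and $\Gamma>0$. This is the form of the model of Vir'Volt~2 in \cite{CM}. The energy of a run is $\int u\,h(x_2)\,\mathrm dt$ plus $\alpha$ per start. Up to a total derivative, the power $uh$ equals $\Pi=-hf/\Gamma$, the mean power needed to hold the current speed.

\begin{assumption}\label{ASS_car}
Near $[0,T]\times[0,L]$ there are smooth functions $S(t,x_1)$ and $\bar v(t,x_1)$, with $\bar v$ interior to $\mathcal V$, such that:
\begin{enumerate}
\item the function $\ell=\Pi+\partial_tS+x_2\,\partial_{x_1}S$ vanishes at $x_2=\bar v$, and $\ell\ge c\,(x_2-\bar v)^2$ on $\mathcal V$ for some $c>0$;
\item the track is not steep: $f<\partial_t\bar v+\bar v\,\partial_{x_1}\bar v<f+\Gamma$ at $x_2=\bar v$.
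\end{enumerate}
\end{assumption}

The first item says that $\bar v$ is a field of optimal cruising speeds for the relaxed problem. Suppose for instance that the slope and the wind depend only on the position, and that $\partial^2_{x_2}\Pi>0$. Choose a price of time $\mu$ for which the equation $x_2\,\partial_{x_2}\Pi-\Pi=\mu$ has a root $\bar v(x_1)$ interior to $\mathcal V$ at each position. The first item then holds with $\partial_tS=\mu$ and $\partial_{x_1}S=-\partial_{x_2}\Pi(x_1,\bar v)$.

\begin{corollary}\label{COR_car}
Under Assumption \ref{ASS_car}, for every $k\ge2$ there is a $C^k$ function $v(t,x_1,\eps)$, increasing in $\eps$ and equal to $\bar v$ at $\eps=0$, with the following property. Let $\alpha$ be small, start the motor when $x_2\le v(t,x_1,-\alpha^{1/3})$, and stop it when $x_2\ge v(t,x_1,\alpha^{1/3})$. Every run within $[0,T]\times[0,L]$ obtained in this way, from an initial speed close enough to $\bar v$, uses strictly less energy than any other run with speeds in $\mathcal V$ and the same initial and final time, position, speed and mode.
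\end{corollary}

\noindent\textbf{Proof:} Take $\xi=(t,x_1)$, $y=\int_{\bar v}^{x_2}\mathrm dw/\Gamma(w)$ and $B=[0,T]\times[0,L]$. The dynamics has the form \eqref{EQ_dyn}, and Assumption \ref{ASS_car} gives Assumptions \ref{ASS}.\ref{A1} to \ref{ASS}.\ref{A3}. The energy differs from \eqref{EQ_cost} by boundary terms. Apply Theorem \ref{THM_fin}, and solve $s=\eps$ for $x_2$. \fin

By Proposition \ref{PRO_exp}, the two speeds are
$$
\bar v\pm\Big(\frac{3\,\alpha\,\Gamma\,\bar\theta(1-\bar\theta)}{2\,\partial_{x_2}^2\Pi}\Big)^{1/3}+O(\alpha^{2/3}).
$$
As an illustration, take the constants of \cite{CM} on a flat track without wind, with $h=161$~W, $\bar v=7$~m/s and $\alpha=10$~J. The leading terms give $6.13$ and $7.87$~m/s, against the values $6.1$ and $7.94$~m/s reported there.

\section{Conclusions}

Near a smooth, nondegenerate and unsaturated singular surface, the two-threshold rule is exactly optimal in any dimension when it is applied to a suitable function of the state. One function serves for all small switching costs. This holds over an infinite horizon under the rate condition \eqref{EQ_gap}, and between end points in finite time without that condition.

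We have not estimated $\alpha_0$. For the race of \cite{CM}, the results cover the cruising phase, with the final speed that the rule itself produces. They do not cover the start from rest, the final coasting, steep sections or active speed limits. In those situations the relaxed motion is no longer an unconstrained sliding motion, and the junctions require a separate analysis.

\end{document}
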